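# Coverage accuracy of weighted empirical likelihood in predictive regressions: a sharp lower bound and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Cai and Peng (2014) built empirical likelihood intervals for a predictive slope from a weighted score, and regarded the weight that minimizes the coverage error as unobtainable. We solve this problem to order $n^{-1/2}$ for a known intercept and a nearly integrated AR(1) predictor with finite variance. We assume i.i.d. innovations satisfying density conditions, and regression errors with all moments. With correlated innovations and no drift, their interval undercovers by exact order $n^{-1/2}$, which a Bartlett correction cannot remove. With skewed errors and a large initial value, we prove a lower bound of order $n^{-1/2}$ for every bounded weight with limits $\pm1$. The sign weight attains this bound, including its constant. We then go below the bound by correcting the statistic itself. The corrected coverage error is $O(n^{-1+\epsilon})$, uniformly in the root, drift and initial value of the predictor. This last result allows an unknown intercept and needs no moment of the predictor.

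*Key words and phrases.* Bartlett correction, coverage error, Edgeworth expansion, empirical likelihood, local time, nearly integrated, predictive regressions.

## 1. Introduction

Whether returns can be forecast from valuation ratios or interest rates is usually decided by a confidence interval for a slope. The evidence is often marginal, so it matters how close the true coverage is to the nominal one. We study this question in the model

$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\theta+\phi X_{t-1}+e_t,\qquad t=1,\dots,n. \tag{1}
$$

Here $X_0$ is nonrandom, $\{e_t\}$ is a causal stationary autoregression with innovations $V_t$, and the pairs $(U_t,V_t)$ are i.i.d. with possibly dependent coordinates.

The limit law of the least squares estimator depends on the persistence and the tails of $X_t$. Extending Chan, Li and Peng (2012), Zhu, Cai and Peng (2014), henceforth ZCP, avoided this problem by applying empirical likelihood to a weighted score. For known $\alpha$ the score is $(Y_t-\alpha-\beta X_{t-1})g(X_{t-1})$, and Wilks' theorem holds for stationary, nearly integrated and heavy-tailed predictors alike. They used the member $h=2$ of the family

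$$
g^{(h)}(y)=y/(1+|y|^h)^{1/h}.
$$

In their Section 3 they asked which weight minimizes the coverage error, judged that it could not be found, and compared $h=1,2,4$ by simulation. Later work on bounded weights includes Liu et al. (2019) and Ibragimov, Kim and Skrobotov (2025). To our knowledge, this literature gives first-order theory only.

For independent data, two-sided empirical likelihood intervals have coverage error $O(n^{-1})$, and $O(n^{-2})$ after a Bartlett correction [DiCiccio, Hall and Romano (1991)]. Refinements under dependence were studied by Mykland (1995), Kitamura (1997) and Chan and Liu (2010). To see what changes near a unit root, put

$$
G_k=\frac1n\sum_{t=1}^n g^k(X_{t-1}).
$$

Then $G_2$ and $G_3$ govern the variance and the skewness of the score. Both $\sqrt n(1-G_2)$ and $G_3$ have random limits that depend on the limit of the score. Hence the terms of order $n^{-1/2}$ in the two tails need not cancel. These terms also involve $n(1-\phi)$, which cannot be estimated consistently.

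We compute these terms and identify the optimal weights (Theorem 1). We then prove a sharp limit on what any choice of weight can achieve (Theorem 2). Finally, we construct a statistic with error $O(n^{-1+\epsilon})$ that uses no estimate of the persistence (Theorem 3).

Several ingredients come from earlier work. Martingale expansions whose coefficients are conditional expectations are due to Mykland (1993), for smooth test functions, and Yoshida (1997, 2013), under Malliavin nondegeneracy. Theorem 1 has that form, but we prove it directly, since we need distribution functions and discontinuous weights. The sign instrument is that of So and Shin (1999). We remove the intercept by forward orthogonal deviations [Arellano and Bover (1995)]; see Demetrescu and Hanck (2012) and Breitung and Demetrescu (2015) for demeaning with such instruments. Near a unit root, Park (2003) and Mikusheva (2015) obtained bootstrap refinements for hypotheses that specify the root, and Hosseinkouchack and Demetrescu (2021) studied higher-order terms of IVX statistics. We know of no earlier bound of order $n^{-1+\epsilon}$ for the slope that is uniform in an unknown root and allows skewed errors of unknown law.

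Section 2 states the results. Section 3 compares them with the simulations of ZCP, and Section 4 concludes. Section 5 contains the proofs.

## 2. Methodology and asymptotic properties

For numbers $Z_1,\dots,Z_n$, define the empirical log-likelihood ratio and its signed root by

$$
l=-2\log\sup\Big\{\prod_t np_t:\ p_t\ge0,\ \sum_t p_t=1,\ \sum_t p_tZ_t=0\Big\},\qquad R=\operatorname{sgn}\Big(\sum_t Z_t\Big)\sqrt l,
$$

with $\operatorname{sgn}(0)=1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\beta_0$ be the true slope. We use two conditions.

**(C1)** $(U_1,V_1)$ has a Lebesgue density, $EU_1=0$, and $E|U_1|^k<\infty$ for all $k$.

**(C2)** $e_t=V_t$, and $V_1$ has a bounded density, mean zero and variance $\sigma^2<\infty$. Moreover $\phi=1-\gamma/n$, $\theta=\sigma\mu/\sqrt n$ and $X_0/(\sigma\sqrt n)\to x$, for constants $\gamma\ge0$ and $\mu,x\in\mathbb R$.

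The case of $\theta=0$ and fixed $X_0$ is $\mu=x=0$. At $\beta_0$ our statistics do not depend on the scale of $U_t$, so we take $EU_1^2=1$ and put $\kappa=EU_1^3$.

First, let $\alpha$ be known. Call $g$ *admissible* if it is bounded and measurable and $g(y)\to\pm1$ as $y\to\pm\infty$. Let $l_n(\beta)$ be the ratio computed from $Z_t=(Y_t-\alpha-\beta X_{t-1})g(X_{t-1})$.

Under (C1) and (C2), put $\rho=\operatorname{corr}(U_1,V_1)$ and $\tau=\sqrt{1-\rho^2}>0$. Let $B$ be a standard Brownian motion and $N$ an independent standard normal variable. Define

$$
dJ_t=(\mu-\gamma J_t)\,dt+dB_t,\quad J_0=x,\qquad W_t=\int_0^t\operatorname{sgn}(J_r)\,dB_r,\qquad S=\rho W_1+\tau N.
$$

Then $W$ is a Brownian motion and $S$ is standard normal. Let $L$ be the occupation density of $J$ at zero over $[0,1]$, and let $\Gamma=\int_0^1\operatorname{sgn}(J_t)\,dt$. Put

$$
m(y)=E(L\mid S=y),\qquad q(y)=E(\Gamma\mid S=y).
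$$

These functions are real analytic, because $m\varphi$ and $q\varphi$ are Gaussian convolutions. For a level $b\in(0,1)$, let $z>0$ solve $2\Phi(z)-1=b$. Writing $Df(y)=f(y)-yf'(y)-f''(y)$, set

$$
\Delta_1=\tfrac12\varphi(z)\{m'(z)-m'(-z)\},\qquad \Delta_2=\tfrac16\varphi(z)\{Dq(z)-Dq(-z)\}.
$$

Neither constant depends on $g$.

**Theorem 1.** *Assume (C1) and (C2). Let $g$ be admissible with $\int|1-g^2|<\infty$, and put $A(g)=\int(1-g^2)$. Then*

$$
P\{l_n(\beta_0)\le z^2\}=b-\frac{A(g)\Delta_1}{\sigma\sqrt n}+\frac{\kappa\Delta_2}{\sqrt n}+o(n^{-1/2}). \tag{2}
$$

*For $g=g^{(1)}$ the probability is $b-\{2\Delta_1/\sigma+o(1)\}n^{-1/2}\log n$. Both expansions are locally uniform in $z$. Moreover:*

*(i) If $\mu=0$ and $\rho\ne0$, then $\Delta_1>0$ for all $\gamma\ge0$, $x$ and $b$.*

*(ii) If $\mu=x=0$, then $\Delta_2=0$. If also $\gamma=0$, then*

$$
\Delta_1=\frac{\rho\varphi(z)}2\,E\,\frac{\zeta\{1-\Phi(|\zeta|)\}}{\varphi(\zeta)},\qquad \zeta\sim N(\rho z,\tau^2). \tag{3}
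$$

*(iii) If $\gamma=\mu=0$, then, regarding $\Delta_2$ as a function of $x$,*

$$
\int_0^\infty x^2\Delta_2\,dx=-\frac{\rho^3(z^3+3z)\varphi(z)}{36}.
$$

**Remark 1.** Take $\theta=0$, $X_0$ fixed and $\rho\neq0$. Among the weights covered by (2), the coverage error is $o(n^{-1/2})$ if and only if $A(g)=0$. The sign weight satisfies this condition. No $g^{(h)}$ does, since $|g^{(h)}|<1$. For $h>1$,

$$
A(g^{(h)})=(4/h)\,\mathrm{Beta}(3/h,\,1-1/h),
$$

which equals $\pi$ for the weight of ZCP. Their interval therefore undercovers by exact order $n^{-1/2}$ at every level, even with Gaussian innovations. By local uniformity in $z$, a Bartlett factor $1+O(n^{-1})$ leaves this term unchanged.

The skewness term in (2) does not involve $g$. A weight with nonintegrable $1-g^2$, or another critical value, might still offset it. The next theorem excludes both possibilities.

Fix $0<|\rho|<1$ and let $V_t$ be standard normal. Let $\varepsilon_t$ be independent of $V_t$, with a density, mean zero, variance one, all moments finite and $E\varepsilon_t^3\ne0$. Write $P^\pm$ for the model with $U_t=\rho V_t\pm\tau\varepsilon_t$, and put $\kappa_0=\tau^3E\varepsilon_t^3$.

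**Theorem 2.** *Assume (C2). For every admissible $g$ and all nonrandom $z_n\to z$,*

$$
\liminf_{n\to\infty}\ \sqrt n\,\max_\pm\big|P^\pm\{l_n(\beta_0)\le z_n^2\}-b\big|\ \ge\ |\kappa_0\Delta_2|.
$$

*Equality holds, for all $(\gamma,\mu,x)$, when $g=\operatorname{sgn}$ and $z_n=z$. For every $b$, the bound is positive at $\gamma=\mu=0$ and some $x>0$.*

Thus no admissible weight has coverage error $o(n^{-1/2})$ uniformly in the initial value under both laws.

Next, we change the statistic, and we also allow $\alpha$ to be unknown. Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors of $\mathbb R^n$.

- If $\alpha$ is known, put $n_*=n$, $\mathbf f_t=\mathbf e_t$ and $\hat U_t=Y_t-\alpha-\beta X_{t-1}$.
- If $\alpha$ is unknown, put $n_*=n-1$, let $\hat U_t$ be $Y_t-\beta X_{t-1}$ minus its sample mean, and put
$$
\mathbf f_t=\sqrt{\frac{n-t}{n-t+1}}\Big(\mathbf e_t-\frac1{n-t}\sum_{j>t}\mathbf e_j\Big).
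$$

The vectors $\mathbf f_1,\dots,\mathbf f_{n_*}$ are orthonormal. In the second case they are also orthogonal to constant vectors.

Let $s_t\in\{-1,1\}$ be any measurable function of $(V_j)_{j<t}$, possibly depending on $n$. Natural choices in the two cases are $\operatorname{sgn}(X_{t-1})$ and $\operatorname{sgn}(X_{t-1}-t^{-1}\sum_{j=0}^{t-1}X_j)$. Define

$$
(g_1,\dots,g_n)^\top=\sqrt{n/n_*}\sum_{t=1}^{n_*}s_t\mathbf f_t,
$$

and let $R_n(\beta)$ be the signed root computed from $Z_t=g_t\hat U_t$. Put $\hat\sigma_U^2=n^{-1}\sum\hat U_t^2$, $\hat\kappa=n^{-1}\sum\hat U_t^3/\hat\sigma_U^3$, and

$$
\nu_t=\frac{n_*}{n_*-t+1},\qquad \hat H_t=\frac{\nu_t}{\hat\sigma_U\sqrt{n_*}}\sum_{j=t}^{n_*}s_j\,\mathbf f_j^\top\hat{\mathbf U}.
$$

The corrected signed root is

$$
R_n^*(\beta)=R_n-\Big[\frac{\hat\kappa}{6n^{3/2}}\sum_{t=1}^{n_*}g_t^3\big\{(\hat H_t-R_n)(\hat H_t-2R_n)-\nu_t\big\}\Big]_n, \tag{4}
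$$

where $[\,\cdot\,]_n$ denotes truncation to $[-n^{-1/4},n^{-1/4}]$. We set $R_n^*=R_n$ if $R_n$ is infinite.

The correction multiplies the skewness contributed at time $t$ by a quadratic polynomial in the scores from time $t$ onward. On average, this reproduces the unknown function $Dq$ without estimating it.

**Theorem 3.** *Assume (C1), with $\alpha$ known or unknown. For every real $z$ and every $\epsilon>0$,*

$$
\big|P\{R_n^*(\beta_0)\le z\}-\Phi(z)\big|\le Cn^{-1+\epsilon},
$$

*and the same bound holds for $P\{R_n^*(\beta_0)<z\}$. The constant $C$ depends only on $z$, $\epsilon$ and the law of $(U_1,V_1)$.*

Hence the confidence set $\{\beta:|R_n^*(\beta)|\le z\}$ and its one-sided versions have coverage error $O(n^{-1+\epsilon})$. This holds uniformly over all real $\alpha,\theta,\phi,X_0$ and over the coefficients of $\{e_t\}$. Explosive roots and arbitrary tails of $V_t$ are allowed.

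**Remark 2.** Since $|R_n^*-R_n|\le n^{-1/4}$, the correction changes no first-order limit. Suppose that (C1) and (C2) hold, $\alpha$ is known, and we test the value $\beta_0-c/n$. Lemma 4 and the usual quadratic approximation show that the signed root converges to $S+c\sigma\int_0^1|J_t|\,dt$ for every admissible weight. So with $s_t=\operatorname{sgn}(X_{t-1})$, the corrected test has the same local power as that of ZCP. For a stationary predictor, the sign can be less efficient than a smooth weight.

## 3. A numerical illustration

Table 5 of ZCP includes a unit root design with $n=300$, $\theta=0$, $\rho=-0.75$, $\sigma=1$ and $b=0.9$. Taking $x=0$, numerical integration in (3) gives $\Delta_1\approx0.025$. The resulting sizes of the known-intercept test are as follows.

| Weight | $h=1$ | $h=2$ | $h=4$ | sign |
|---|---|---|---|---|
| Leading terms of Theorem 1 | 0.117 | 0.105 | 0.102 | 0.100 |
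| Reported by ZCP | 0.1097 | 0.1067 | 0.1053 | not reported |

The direction of the errors and their ordering agree. The entry for $h=1$ keeps only the logarithmic term and is therefore rough. The Monte Carlo standard error is about $0.003$, so these figures cannot confirm the constants. We have run no new simulations.

## 4. Conclusion

For a known intercept and a nearly integrated predictor, the leading coverage error has two parts under our conditions. One comes from the time the predictor spends near zero, and it vanishes when $\int(1-g^2)=0$. The other comes from skewness, and no admissible weight removes it in general. The statistic (4) removes both, and its accuracy does not depend on the dynamics of the predictor.

We have not sought minimal moment conditions or treated conditional heteroskedasticity. Our results also do not concern the split-sample statistic that ZCP use for an unknown intercept.

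## 5. Proofs

Let $\mathcal F_t=\sigma\{(U_j,V_j):j\le t\}$ and $\mathcal V=\sigma\{V_j:j\in\mathbb Z\}$. Given $\mathcal V$, the $U_t$ are independent. In the one-sided calculations $z$ is any real number, and all estimates are uniform for bounded $z$. For weights $g_t$, put $G_k=n^{-1}\sum g_t^k$. We use the following notation.

- $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$.
- $\xi=\tilde O(a_n)$ means $P(|\xi|>n^\epsilon a_n)=O(n^{-\infty})$ for every $\epsilon>0$.
- $O^*(a)$ is a quantity bounded by $C(1+|u|)^C(\log n)^Ca$, where $u$ is the Fourier variable.

Burkholder's and Markov's inequalities give

$$
\sum_t c_t(U_t^k-EU_t^k)=\tilde O(\sqrt n) \tag{5}
$$

for predictable $c_t$ bounded by a power of $\log n$.

We also use Esseen's inequality [Petrov (1975), Chapter V]. Let $F$ be a distribution function. Let $F_0$ have bounded variation, limits $0$ and $1$ at $-\infty$ and $\infty$, and $|F_0'|\le M$. With hats denoting Fourier–Stieltjes transforms, for every $a>0$,

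$$
\sup|F-F_0|\le\int_{-a}^a\frac{|\hat F(u)-\hat F_0(u)|}{|u|}\,du+\frac{CM}a. \tag{6}
$$

**Lemma 1.** *Put $S_n=n^{-1/2}\sum Z_t$ and $M_k=n^{-1}\sum Z_t^k$. Suppose that $\max|Z_t|+|S_n|=\tilde O(1)$ and $M_2=1+\tilde O(n^{-1/2})$. Then*

$$
R=S_n+\pi(S_n)+\tilde O(n^{-1}), \tag{7}
$$

*where $\pi(y)=-y(M_2-1)/2+y^2M_3/(3\sqrt n)$.*

*Further, let $R$ be any statistic satisfying (7) for some quadratic $\pi$ with coefficients $\tilde O(n^{-1/2})$, and let $T=S_n+\pi(z)+\tilde O(n^{-1})$. Then, up to $O(n^{-\infty})$, both $P(R\le z)$ and $P(R<z)$ lie between $P(T\le z-n^{-1+\epsilon})$ and $P(T\le z+n^{-1+\epsilon})$.*

*Proof.* By Lagrange duality, $l$ is the maximum of the concave function $F(y)=2\sum\log(1+yZ_t/\sqrt n)$. Uniformly for $|y|\le2|S_n|$,

$$
F'(y)/2=S_n-y\{1+\tilde O(n^{-1/2})\}.
$$

So the maximizer is $\hat y=S_n\{1+\tilde O(n^{-1/2})\}$. Expand the logarithms and use $2\hat yS_n-\hat y^2M_2=S_n^2/M_2-M_2(\hat y-S_n/M_2)^2$. This gives

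$$
l=S_n^2\{M_2^{-1}+2M_3S_n/(3\sqrt n)+\tilde O(n^{-1})\},
$$

and (7) follows on taking square roots.

Next, $\pi(S_n)-\pi(z)=(S_n-z)\tilde O(n^{-1/2})$ and $S_n=T+\tilde O(n^{-1/2})$. Therefore

$$
R-z=(T-z)\{1+\tilde O(n^{-1/2})\}+\tilde O(n^{-1}),
$$

which proves the second claim. ∎

**Lemma 2.** *Assume (C1), and put $\chi(v,\eta;V_1)=|E[e^{iv(U_1+\eta U_1^2)}\mid V_1]|$. There are $c,\eta_0>0$ such that*

$$
E\chi^2(v,\eta;V_1)\le e^{-c\min(v^2,1)}\qquad\text{whenever }|\eta|+|v\eta|\le\eta_0.
$$

*Proof.* Let $U'$ be a conditionally independent copy of $U_1$ given $V_1$, and put $D_\eta=U_1-U'+\eta(U_1^2-U'^2)$. Then $E\chi^2=E\cos(vD_\eta)$, and $D_0$ has a density.

For small $\eta$, $ED_\eta^2$ is bounded below and $ED_\eta^4$ is bounded above. Taylor's formula gives the claim for $|v|\le v_0$, with some $v_0>0$. For larger $|v|$, use $\sup_{|v|>v_0}E\cos(vD_0)<1$ and $|E\cos(vD_\eta)-E\cos(vD_0)|\le2|v\eta|$. ∎

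Now let $g_t$ and $d_t$ be functions of $(V_j)_{j<t}$, bounded by $C(\log n)^2$, with $d_t\ge0$ and $\sum d_t=n$. Define

$$
T=\sum_{t=1}^n\xi_t,\qquad \xi_t=\frac{g_tU_t}{\sqrt n}-\frac{z(g_t^2U_t^2-d_t)}{2n}+\frac{z^2\kappa g_t^3}{3n^{3/2}}. \tag{8}
$$

The variable $\chi_t=|E(e^{iu\xi_t}\mid\mathcal V)|$ equals $\chi(ug_t/\sqrt n,\,-zg_t/(2\sqrt n);V_t)$, so it is $\mathcal F_t$-measurable. For large $n$, Lemma 2 gives

$$
E(\chi_t^2\mid\mathcal F_{t-1})\le\exp\{-c\min(u^2g_t^2/n,1)\},\qquad |u|\le n^{1-\epsilon}. \tag{9}
$$

Put $p_1(v)=v(z-v)/2$ and $p_2(v)=v(v-z)(v-2z)/6$.

**Lemma 3.** *Assume (C1), and suppose that $n^{-1}\sum_{j\ge t}E(|d_j-g_j^2|\mid\mathcal F_{t-1})=O^*(n^{-1/2})$ uniformly in $t$. Then*

$$
Ee^{iuT}=e^{-u^2/2}+p_1(iu)E\{(1-G_2)e^{iuT}\}+\frac{\kappa p_2(iu)}{\sqrt n}E(G_3e^{iuT})+O^*(|u|/n).
$$

*Proof.* Given $\mathcal F_{t-1}$, the first four moments of $\xi_t$ are, up to $O^*(n^{-2})$,

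$$
\frac{z(d_t-g_t^2)}{2n}+\frac{z^2\kappa g_t^3}{3n^{3/2}},\qquad \frac{g_t^2}n-\frac{z\kappa g_t^3}{n^{3/2}},\qquad \frac{\kappa g_t^3}{n^{3/2}},\qquad 0.
$$

Hence

$$
\lambda_t:=E(e^{iu\xi_t}\mid\mathcal F_{t-1})-e^{-u^2d_t/(2n)}=\frac{d_t-g_t^2}{n}p_1(iu)+\frac{\kappa g_t^3}{n^{3/2}}p_2(iu)+O^*(|u|n^{-2}).
$$

Put $T_t=\sum_{j\le t}\xi_j$ and $K_t=1-n^{-1}\sum_{j\le t}d_j\ge0$. Since $K_t$ is $\mathcal F_{t-1}$-measurable and $K_n=0$, telescoping gives

$$
E(e^{iu(T-T_{t-1})}\mid\mathcal F_{t-1})-e^{-u^2K_{t-1}/2}=\sum_{j\ge t}E\big(\lambda_je^{iu(T_{j-1}-T_{t-1})}e^{-u^2K_j/2}\mid\mathcal F_{t-1}\big). \tag{10}
$$

The right side is $O^*(n^{-1/2})$. As $K_{j-1}-K_j=O^*(1/n)$, it follows that

$$
e^{-u^2K_j/2}=E(e^{iu(T-T_{j-1})}\mid\mathcal F_{j-1})+O^*(n^{-1/2}).
$$

Substitute this into (10) with $t=1$, and use $\sum E|\lambda_j|=O^*(|u|n^{-1/2})$. We obtain $Ee^{iuT}-e^{-u^2/2}=\sum_jE(\lambda_je^{iuT})+O^*(|u|/n)$, which is the claim. ∎

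Limits of the next type are well known [Park and Phillips (1999), Wang and Phillips (2009)]. We include a proof because we also need moment bounds and the borderline weight $g^{(1)}$.

**Lemma 4.** *Assume (C1) and (C2). Let $g$ be admissible, and put $g_t=g(X_{t-1})$.*

*(a) We have $P(G_2<1/2)=O(n^{-\infty})$ and*

$$
\Big(\frac{\sum g_tU_t}{\sqrt n},\ \frac{\sum g_tV_t}{\sigma\sqrt n},\ G_2,\ G_3\Big)\xrightarrow{d}(S,W_1,1,\Gamma).
$$

*(b) If $\int|1-g^2|<\infty$, put $r_n=n^{-1/2}$ and $A=A(g)$. If $g=g^{(1)}$, put $r_n=n^{-1/2}\log n$ and $A=2$. In both cases $(1-G_2)/r_n\to AL/\sigma$ in distribution, jointly with (a). Also, for all $t$ and all integers $k\ge1$,*

$$
E\Big\{\Big(\frac1n\sum_{j\ge t}|1-g_j^2|\Big)^k\Bigm|\mathcal F_{t-1}\Big\}\le C_kr_n^k.
$$

*Proof.* The sequence $J_{n,t}=X_t/(\sigma\sqrt n)$ is a Markov chain. Let $\psi$ be the characteristic function of $V_1/\sigma$. Since the density is bounded, $\int|\psi|^2<\infty$ and $|\psi(v)|\le e^{-c\min(v^2,1)}$.

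For $2\le j\le n$, the characteristic function of the $j$-step transition has modulus $\prod_{i=0}^{j-1}|\psi(\phi^iv/\sqrt n)|$, with $\phi^i$ bounded away from zero. This is at most $e^{-cjv^2/n}$ for $|v|\le\sqrt n$. Its integral over $|v|>\sqrt n$ is at most $C\sqrt ne^{-cj}$. By Fourier inversion, the transition densities satisfy

$$
\mathsf p_j(y,y')\le C\sqrt{n/j},\qquad |\mathsf p_j(y,y')-\mathsf p_j(y,0)|\le C(n/j)|y'|+C\sqrt ne^{-cj}. \tag{11}
$$

For $j=1$ these bounds are immediate. Ordering the time indices and using the Markov property, we get, for every starting point $y$,

$$
E_y\Big\{\frac1n\sum_{t=0}^{n-1}|f(J_{n,t})|\Big\}^k\le k!\,\big(\|f\|_\infty/n+C\|f\|_1\big)^k. \tag{12}
$$

(a) Choose $M$ so that $g^2\ge3/4$ outside $[-M,M]$. If $G_2<1/2$, then $X_t$ spends more than a third of the time in $[-M,M]$. By (12), this has probability $O(n^{-\infty})$.

By Donsker's theorem and continuous mapping, the normalized partial sums of $U_t$ and $V_t/\sigma$ and the process $J_{n,[n\cdot]}$ converge jointly to $(\rho B+\tau B',B,J)$. Here $B'$ is an independent Brownian motion. Put $f_\delta(y)=\max\{-1,\min(y/\delta,1)\}$. The martingale transforms with integrand $f_\delta(J_{n,t-1})$ converge jointly to the corresponding Itô integrals [Kurtz and Protter (1991), Theorem 2.2]. By (12),

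$$
n^{-1}\sum E\{g_t-f_\delta(J_{n,t-1})\}^2\le C\delta+o(1).
$$

Letting $\delta\to0$ proves (a), with $N=\int_0^1\operatorname{sgn}(J)\,dB'$, which is standard normal given $B$.

(b) Put $k_n(y)=\{1-g^2(\sigma\sqrt ny)\}/r_n$. For $g^{(1)}$ we have $1-g^2(y)\sim2/|y|$ as $|y|\to\infty$. In that case we set $k_n=0$ outside $[-1,1]$, which changes it uniformly by $O(1/\log n)$. In both cases, for every $\delta>0$,

$$
\|k_n\|_\infty\le C\sqrt n,\qquad \|k_n\|_1\le C,\qquad \int k_n\to A/\sigma,\qquad \int_{|y|>\delta}|k_n|\to0.
$$

The moment bound follows from (12).

Let $k^\delta$ be a continuous probability density supported on $[-\delta,\delta]$, and put $f=k_n-(A/\sigma)k^\delta$. Splitting the next sum at $j=\eta n$ and using (11),

$$
a_n:=\frac1n\sum_{j=1}^n\sup_y|E_yf(J_{n,j})|\le C(\sqrt\eta+\delta/\eta)+o(1).
$$

By the Markov property and (12),

$$
E\Big\{\frac1n\sum_{t=0}^{n-1} f(J_{n,t})\Big\}^2\le C(\|f\|_\infty/n+2a_n).
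$$

With $\eta=\sqrt\delta$, this tends to zero as $n\to\infty$ and then $\delta\to0$. Finally, $n^{-1}\sum k^\delta(J_{n,t})$ converges, jointly with (a), to $\int_0^1k^\delta(J_t)\,dt$. That integral tends to $L$ as $\delta\to0$, by continuity of local time. ∎

**Proof of Theorem 1.** Use (8) with $g_t=g(X_{t-1})$ and $d_t=1$. By (5) and Lemma 4, Lemmas 1 and 3 apply, and $M_3=\kappa G_3+\tilde O(n^{-1/2})$. It therefore suffices to expand the distribution of $T$.

Since $g$ is bounded, (9) and successive conditioning give $E[e^{c\min(u^2,n)G_2}\prod\chi_t^2]\le1$, with a smaller $c$. Splitting on the event $\{G_2\ge1/2\}$ yields

$$
\|E(e^{iuT}\mid\mathcal V)\|_2\le e^{-c\min(u^2,n)/4}+O(n^{-\infty}),\qquad |u|\le n^{3/4}. \tag{13}
$$

Define

$$
F_0(y)=\Phi(y)+\frac{Ar_n}\sigma\,p_1(-\partial_y)\int_{-\infty}^ym\varphi+\frac\kappa{\sqrt n}\,p_2(-\partial_y)\int_{-\infty}^yq\varphi .
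$$

Its derivative is bounded, and its transform is

$$
e^{-u^2/2}+\frac{Ar_n}\sigma p_1(iu)E(Le^{iuS})+\frac\kappa{\sqrt n}p_2(iu)E(\Gamma e^{iuS}).
$$

Both expectations are $O(e^{-\tau^2u^2/2})$.

Apply (6) with $a=n^{3/4}$, and fix a small $\epsilon>0$. By (13), the range $|u|>n^\epsilon$ contributes $O(n^{-\infty})$. On $|u|\le n^\epsilon$ use Lemma 3, whose remainder contributes $o(n^{-1/2})$. Lemma 4 and uniform integrability give, for each $u$,

$$
r_n^{-1}E\{(1-G_2)e^{iuT}\}\to(A/\sigma)E(Le^{iuS}),\qquad E(G_3e^{iuT})\to E(\Gamma e^{iuS}).
$$

Because $G_2$ and $G_3$ are $\mathcal V$-measurable, both left sides are bounded by a constant times the bound in (13). Dominated convergence now gives $\sup_y|P(T\le y)-F_0(y)|=o(r_n)$.

At $y=z$, direct differentiation gives

$$
F_0(z)=\Phi(z)-\frac{Ar_n}{2\sigma}\varphi(z)m'(z)+\frac{\kappa}{6\sqrt n}\varphi(z)Dq(z).
$$

By Lemma 1, this equals $P(R\le z)+o(r_n)$. Subtracting the corresponding formula for $P(R<-z)$ proves both expansions.

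*Part (i).* Tanaka's formula gives

$$
L=|J_1|-|x|+\gamma\int_0^1|J_t|\,dt-W_1. \tag{14}
$$

Put $I_t=\int_0^te^{\gamma r}\,dW_r$, a continuous linear functional of $W$. Tanaka's formula and Skorokhod's reflection lemma, applied to $e^{\gamma t}|J_t|$, give

$$
e^{\gamma t}|J_t|=\max\Big\{|x|+I_t,\ \sup_{r\le t}(I_t-I_r)\Big\}.
$$

Hence $|J_t|$ is a convex Lipschitz functional of $W$. By (14) and $\gamma\ge0$, so is $L$.

The process $W_t-\rho tS$ is independent of $S$. Conditioning on $S=y$ therefore shifts a fixed Gaussian process by $\rho ty$, so $m$ is convex. Also $m\ge0$, and (14) gives $m(y)\ge-|x|-\rho y$. When $\rho\ne0$, these two bounds prevent $m$ from being affine. A convex analytic function that is not affine has a strictly increasing derivative. Thus $\Delta_1>0$.

*Part (ii).* When $\mu=x=0$, replacing $B$ by $-B$ leaves $W$ unchanged and reverses the sign of $\Gamma$. Thus $q=0$.

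Put $\underline W_t=-\min_{r\le t}W_r$. For $w,v\ge0$, the reflection principle gives

$$
P(\underline W_t>v\mid W_t=w)=P(\underline W_t-w>v\mid W_t=-w)=e^{-2v(v+w)/t}. \tag{15}
$$

If also $\gamma=0$, then $L=\underline W_1$, and (15) yields

$$
E(L\mid W_1=w)+E(L\mid W_1=-w)=|w|+\frac{1-\Phi(|w|)}{\varphi(w)}.
$$

The derivative of the right side is $w\{1-\Phi(|w|)\}/\varphi(w)$. Given $S=y$, $W_1$ is $N(\rho y,\tau^2)$. Differentiating $m(y)+m(-y)$ at $z$ proves (3).

*Part (iii).* Let $\gamma=\mu=0$ and $x>0$, and write $q_x$ for $q$. Until its first zero, $J=x+W$. Reflecting $J$ after that time preserves its law and leaves $W$ unchanged. Hence $E(\Gamma\mid W)=\int_0^1\mathbf 1(\underline W_t<x)\,dt$, and

$$
\Psi(y):=\int_0^\infty3x^2\{1-q_x(y)\}\,dx=\int_0^1E(\underline W_t^3\mid S=y)\,dt.
$$

By (15), given $W_t=w\ge0$, the variable $\underline W_t(\underline W_t+w)$ is exponential with mean $t/2$. Since $(v+w)^3-v^3=w^3+3wv(v+w)$, we get

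$$
E(\underline W_t^3\mid W_t=-w)-E(\underline W_t^3\mid W_t=w)=w^3+3wt/2.
$$

Given $W_t$, the variable $\underline W_t$ is independent of $S$. Given $S=y$, $W_t$ is $N(\rho ty,\,t-\rho^2t^2)$. So the odd part of $\Psi$ is $-\rho^3y^3/8$ plus a multiple of $y$.

The operator $D$ preserves parity, sends $y$ to $0$, and sends $y^3$ to $-2(y^3+3y)$. Therefore

$$
D\Psi(z)-D\Psi(-z)=\rho^3(z^3+3z)/2.
$$

We may apply $D$ under the integral over $x$, because

$$
\{1-q_x(y)\}\varphi(y)=\tau^{-1}E\big[(1-\Gamma)\varphi\{(y-\rho W_1)/\tau\}\big]
$$

and $\int_0^\infty x^2E(1-\Gamma)\,dx<\infty$. This proves (iii). ∎

**Proof of Theorem 2.** The event $\Omega_n=\{G_2\ge1/2,\ \max_{1\le t\le n}|V_t|\le\log n\}$ belongs to $\mathcal V$ and has probability $1-O(n^{-\infty})$. On it put $\bar g_t=g(X_{t-1})/\sqrt{G_2}$, and elsewhere put $\bar g_t=1$. Then $\sum\bar g_t^2=n$. Let $\bar G_3=n^{-1}\sum\bar g_t^3$.

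Empirical likelihood is unchanged when all scores are multiplied by the same positive number. By (5), applied before this rescaling, Lemma 1 holds for $Z_t=\bar g_tU_t$. Substituting $U_t=\rho V_t\pm\tau\varepsilon_t$, we may take

$$
T^\pm=\zeta_n\pm\frac{z^2\kappa_0\bar G_3}{3\sqrt n}+\sum_t\Big\{\pm\frac{\tau c_t\varepsilon_t}{\sqrt n}-\frac{z\tau^2\bar g_t^2(\varepsilon_t^2-1)}{2n}\Big\},
$$

where

$$
c_t=\bar g_t\Big(1-\frac{z\rho\bar g_tV_t}{\sqrt n}\Big),\qquad \zeta_n=\frac\rho{\sqrt n}\sum\bar g_tV_t-\frac{z\rho^2}{2n}\sum\bar g_t^2(V_t^2-1).
$$

Work on $\Omega_n$ and condition on $\mathcal V$. The terms in braces are then independent and centered. Put $\omega_n^2=\tau^2n^{-1}\sum c_t^2=\tau^2+o(1)$. Up to $O(n^{-1}\log n)$, their second, third and fourth moments sum to

$$
\omega_n^2\mp z\kappa_0\bar G_3/\sqrt n,\qquad \pm\kappa_0\bar G_3/\sqrt n,\qquad 0.
$$

Hence, for $|u|\le n^\epsilon$ with $\epsilon$ small,

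$$
E(e^{iuT^\pm}\mid\mathcal V)=e^{iu\zeta_n-u^2\omega_n^2/2}\Big\{1\pm\frac{\kappa_0\bar G_3}{\sqrt n}p_2(iu)\Big\}+O^*(|u|/n).
$$

For $n^\epsilon<|u|\le n^{3/4}$, Lemma 2 applied to $(\varepsilon_1,V_1)$ bounds the left side in modulus by $e^{-c\min(u^2,n)}$. So (6) gives, uniformly in $y$ and on $\Omega_n$,

$$
P(T^\pm\le y\mid\mathcal V)=\Big\{1\pm\frac{\kappa_0\bar G_3}{\sqrt n}p_2(-\partial_y)\Big\}\Phi\Big(\frac{y-\zeta_n}{\omega_n}\Big)+o(n^{-1/2}).
$$

The leading term is the same for both signs, so it cancels in the difference, however slowly its expectation converges. By Lemma 4(a), $(\zeta_n,\bar G_3)\to(\rho W_1,\Gamma)$ in distribution. Also $E[\Gamma\Phi\{(y-\rho W_1)/\tau\}]=\int_{-\infty}^yq\varphi$. Taking expectations and using Lemma 1,

$$
\sqrt n\{P^+(R\le z)-P^-(R\le z)\}\to\kappa_0\varphi(z)Dq(z)/3.
$$

This holds locally uniformly in $z$, and also with strict inequalities. Thus

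$$
\sqrt n\big[P^+\{l_n(\beta_0)\le z_n^2\}-P^-\{l_n(\beta_0)\le z_n^2\}\big]\to2\kappa_0\Delta_2.
$$

The triangle inequality gives the lower bound. Equality for the sign follows from (2), and positivity follows from Theorem 1(iii). ∎

**Proof of Theorem 3.** No constant below depends on $\{s_t\}$. We may assume that $n$ is large and $\epsilon$ is small.

*Step 1: reduction.* If $\alpha$ is known, then $g_t=s_t$. Otherwise,

$$
g_t=\sqrt{\frac n{n-1}}\Big\{s_t\sqrt{\frac{n-t}{n-t+1}}-\sum_{j<t}\frac{s_j}{\sqrt{(n-j)(n-j+1)}}\Big\}.
$$

In both cases $g_t$ is a function of $(V_j)_{j<t}$, and

$$
\sum g_t^2=n,\qquad |g_t|\le C\log n,\qquad 1/2\le|g_t|\le2\ \text{ for }t\le n/4.
$$

At $\beta_0$, orthogonality to constants removes the estimated intercept from $S_n$ and from $H_t:=\hat\sigma_U\hat H_t$. Thus

$$
S_n=n^{-1/2}\sum_j g_jU_j,\qquad H_t=\sum_{j\ge t}a_{tj}U_j,
$$

where $(a_{tj})_j=\nu_tn_*^{-1/2}\sum_{i=t}^{n_*}s_i\mathbf f_i$. Each $a_{tj}$ is a function of $(V_i)_{i<j}$. Orthonormality and the form of $\mathbf f_i$ give

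$$
\sum_{j\ge t}a_{tj}^2=\nu_t,\qquad \sum_{j\ge t}\frac{a_{tj}g_j}{\sqrt n}=1,\qquad |a_{tj}|\le\frac{C\nu_t\log n}{\sqrt n}. \tag{16}
$$

We also have $\sum\nu_t\le Cn\log n$ and $n-t+1\le2n/\nu_t$. By Burkholder's inequality, every partial sum of $H_t$ has $L^k$ norm at most $C_k\sqrt{\nu_t}\log n$. This remains true conditionally on $\mathcal F_{t-1}$.

By (5), $M_2=n^{-1}\sum g_t^2U_t^2+\tilde O(n^{-1})$. Likewise, $M_3-\kappa G_3$, $\hat\sigma_U-1$ and $\hat\kappa-\kappa$ are $\tilde O(n^{-1/2})$. So the truncation in (4) is active with probability $O(n^{-\infty})$. Replacing $(\hat\kappa,\hat\sigma_U,R_n)$ by $(\kappa,1,S_n)$ inside the correction changes it by $\tilde O(n^{-1})$.

By Lemma 1, it is enough to show that $\sup_y|P(T+Q\le y)-\Phi(y)|=O(n^{-1+C\epsilon})$. Here $T$ is given by (8) with $d_t=g_t^2$, and

$$
Q=\sum_{t=1}^{n_*}Q_t,\qquad Q_t=-\frac{\kappa g_t^3}{6n^{3/2}}\{(H_t-z)(H_t-2z)-\nu_t\}.
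$$

*Step 2: low frequencies.* We have $G_2=1$ and $\|Q\|_2+\|T-S_n\|_2=O^*(n^{-1/2})$. Taylor's formula and Lemma 3 give

$$
Ee^{iu(T+Q)}=e^{-u^2/2}+\frac{\kappa p_2(iu)}{\sqrt n}E(G_3e^{iuS_n})+iuE(Qe^{iuS_n})+O^*(|u|/n). \tag{17}
$$

We show that the two middle terms cancel. Fix $t\le n_*$, and put

$$
F(y,v)=e^{iuy}\{(v-z)(v-2z)-\nu_t-(iu-z)(iu-2z)\}.
$$

For $j\ge t$, let

$$
\mathbf a_j=(g_j/\sqrt n,\ a_{tj})^\top,\qquad \mathbf M_j=\sum_{k=t}^j\mathbf a_kU_k,\qquad \Sigma_j=\sum_{k>j}\mathbf a_k\mathbf a_k^\top.
$$

Set $\mathbf M_{t-1}=0$, and define $\Sigma_{t-1}$ by the same formula. By (16),

$$
\Sigma_{t-1}=\begin{pmatrix}1-n^{-1}\sum_{k<t}g_k^2&1\\1&\nu_t\end{pmatrix},
$$

which is $\mathcal F_{t-1}$-measurable. Hence $\Sigma_j=\Sigma_{j-1}-\mathbf a_j\mathbf a_j^\top$ is $\mathcal F_{j-1}$-measurable for each $j\ge t$.

Let $\mathbf N$ be an independent standard normal vector in $\mathbb R^2$. If $(y,v)$ is centered normal with covariance $\Sigma_{t-1}$, then

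$$
E(ve^{iuy})=iu\,Ee^{iuy},\qquad E\{(v^2-\nu_t)e^{iuy}\}=(iu)^2Ee^{iuy}.
$$

Therefore $E\{F(\Sigma_{t-1}^{1/2}\mathbf N)\mid\mathcal F_{t-1}\}=0$.

We now use Lindeberg's replacement with predictable remaining variance, as in Bolthausen (1982). Given $\mathcal F_{j-1}$, the vector $\mathbf M_{j-1}+\Sigma_{j-1}^{1/2}\mathbf N$ has the law of $\mathbf M_{j-1}+\mathbf a_jN'+\Sigma_j^{1/2}\mathbf N$, where $N'$ is another independent standard normal variable. Replacing $N'$ by $U_j$ gives $\mathbf M_j+\Sigma_j^{1/2}\mathbf N$ and preserves the first two moments.

By (16), the third derivative of $F$ in the direction $\mathbf a_j$ is

$$
O^*\big(n^{-3/2}\{\nu_t^2+\nu_t|v|+v^2\}\big).
$$

At the intermediate points of the Taylor expansion, $|v|$ has conditional $L^4$ norm $O^*(\sqrt{\nu_t})$. So each replacement changes the conditional expectation of $F$ given $\mathcal F_{t-1}$ by $O^*(n^{-3/2}\nu_t^2)$. There are at most $2n/\nu_t$ replacements, and hence

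$$
E\{F(\mathbf M_n)\mid\mathcal F_{t-1}\}=O^*(\nu_t/\sqrt n).
$$

Multiply this by the $\mathcal F_{t-1}$-measurable factor

$$
-\frac{iu\kappa g_t^3}{6n^{3/2}}\exp\Big(\frac{iu}{\sqrt n}\sum_{j<t}g_jU_j\Big),
$$

take expectations, and sum over $t$. Since $\sum\nu_t\le Cn\log n$ and $n-n_*\le1$, we obtain

$$
iuE(Qe^{iuS_n})=-\frac{\kappa p_2(iu)}{\sqrt n}E(G_3e^{iuS_n})+O^*(|u|/n).
$$

So (17) becomes

$$
Ee^{iu(T+Q)}=e^{-u^2/2}+O^*(|u|/n). \tag{18}
$$

*Step 3: high frequencies.* Let $n^\epsilon\le|u|\le n^{1-\epsilon}$, and put $\ell=\lceil n^\epsilon\max(1,n/u^2)\rceil$. Then $\ell\le n/4$ and $|u|\ell\le2n$. Put $Q'=\sum_{t\le\ell}Q_t$ and $T'=T+Q-Q'$. Since $\nu_t\le2$ for $t\le\ell$, we have $\|uQ'\|_2\le Cn^{-1/2}(\log n)^C$. Consequently,

$$
Ee^{iu(T+Q)}=E\{(1+iuQ')e^{iuT'}\}+O\{n^{-1}(\log n)^C\}.
$$

The factor $1+iuQ'$ is a sum of $O(n^2)$ monomials of degree at most two in $U_1,\dots,U_n$. Their coefficients are $\mathcal V$-measurable and bounded by $n^C$. Fix one monomial, and let $I$ be the set of indices $t\le\ell$ that do not occur in it.

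Given $\mathcal V$, the variable $Q-Q'$ involves only $U_j$ with $j>\ell$. Hence each $U_t$ with $t\in I$ enters $T'$ only through $\xi_t$. By conditional independence, the Cauchy–Schwarz inequality and (9), the monomial contributes at most

$$
Cn^C\Big(E\prod_{t\in I}\chi_t^2\Big)^{1/2}\le Cn^C\exp\{-c(\ell-2)\min(u^2/n,1)\}=O(n^{-\infty}).
$$

Here we used $|g_t|\ge1/2$ for $t\le\ell$. Thus

$$
|Ee^{iu(T+Q)}|\le Cn^{-1}(\log n)^C,\qquad n^\epsilon\le|u|\le n^{1-\epsilon}. \tag{19}
$$

Apply (6) with $F_0=\Phi$ and $a=n^{1-\epsilon}$, using (18) for $|u|\le n^\epsilon$ and (19) otherwise. The result is $O(n^{-1+C\epsilon})$, where the constant in the exponent is absolute. Since $\epsilon$ is arbitrary, the theorem follows. ∎
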